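\documentclass[11pt]{report}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}
\titleformat{\chapter}[hang]{\bfseries\huge}{\thechapter}{2pc}{}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}

\title{Group Truthful Cake Cutting Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic cake cutting mechanisms that resist collusion. With
piecewise constant preferences, we show that a mechanism which can be
manipulated neither by one agent nor by a pair of agents cannot guarantee a
fixed positive share of the cake to two different agents. This holds for any
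number of agents, and even if cake may be thrown away. With piecewise uniform
preferences, we show that every continuous, envy free, Pareto efficient and
group truthful mechanism gives the payoffs of the mechanism of Chen, Lai,
Parkes and Procaccia on some rearrangement of every situation. For three or
more agents this fails under individual truthfulness. Finally, for $n\geq3$
agents with piecewise uniform preferences, we determine the best worst case
ratio of utilitarian efficiency: exactly for group truthful mechanisms, and to
within $1/\sqrt n$ for all truthful ones.
\end{abstract}

\tableofcontents

\chapter{Introduction}

\section{Whispers at the Table}

A truthful mechanism promises that a guest who lies about their tastes will not
leave with a better slice. It promises nothing about two guests who have had a
word with each other beforehand. Yet cakes are usually cut among people who know
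one another, and a pair is not a hard conspiracy to organise.

When each agent merely likes some parts of the cake and is indifferent to the
rest, the host need not worry. The mechanism of \cite{Chen13} is envy free and
Pareto efficient, and no coalition can profit by deceiving it. Ianovski
\cite{Ianovski12} identified its allocations with the equilibria of a simple
game, Length Game, and closed with two questions. Is there anything comparable
once agents may like some parts more than others? And within the original
preferences, is this mechanism in some sense the only one?

We answer both questions for mechanisms that resist collusion.

\section{Outline of this Work}

Section \ref{def} fixes the model and collects the facts we need about Length
Game. Section \ref{lit} reviews earlier work. Section \ref{const} treats
piecewise constant preferences. Section \ref{unif} takes up uniqueness for
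piecewise uniform preferences, and Section \ref{eff} their utilitarian
efficiency. Section \ref{con} lists what is left open.

\subsection{Our Contribution}

Our main result, Theorem \ref{main}, concerns deterministic mechanisms for
piecewise constant preferences and any number of agents. If two of the agents
are each guaranteed a share $\alpha>0$, then either a single agent or a pair can
gain more than $\alpha^3/512$ each by lying. No efficiency is assumed, and cake
may be discarded. A mechanism that resists pairs can therefore protect at most
one agent, which a dictatorship already does.

For piecewise uniform preferences, Theorem \ref{rearr} shows that the Length
Game payoffs cannot be avoided. A continuous, symmetric, Pareto efficient and
group truthful mechanism produces them on some rearrangement of every situation.
Theorem \ref{bossy} shows that for three or more agents individual truthfulness
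is not enough for this. Theorem \ref{price} shows that for $n\geq3$ the
mechanism of \cite{Chen13} has exactly the best worst case efficiency among
group truthful mechanisms, and is within $1/\sqrt n$ of the best among all
truthful ones.

We do not settle whether a fixed positive share can be guaranteed under
piecewise constant preferences when only individual lies must be deterred.

\chapter{A Framework for Cake Cutting}\label{def}

\section{Situations and Allocations}

The cake is $[0,1]$ and there are $n\geq2$ agents. A \emph{portion} is a finite
union of intervals. We write $|X|$ for length and $\#X$ for cardinality, and we
ignore sets of length zero throughout. An \emph{allocation} is a tuple
$(A_1,\dots,A_n)$ of disjoint portions. It need not cover the cake.

Agent $i$ has a utility function $u_i$, the integral of a non-negative density,
with $u_i([0,1])=1$. A \emph{situation} is a tuple of utility functions. We
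consider two classes.

\begin{itemize}
\item Piecewise constant: the density is a step function. The agent is
\emph{hungry} if the density is positive everywhere.
\item Piecewise uniform: the density is constant on a portion $P_i$ of positive
length and zero elsewhere. Endpoints may be any real numbers.
\end{itemize}

In the uniform case we write a situation as $P=(P_1,\dots,P_n)$, and call
$x_i=|A_i\cap P_i|$ the \emph{payoff} of agent $i$. Thus
$u_i(A_i)=x_i/|P_i|$. For a set of agents $S$ put $U_S=\bigcup_{i\in S}P_i$, and
let $U$ be the union of all the $P_i$.

An allocation is \emph{envy free} if $u_i(A_i)\geq u_i(A_j)$ for all $i,j$. It
is \emph{Pareto efficient} if no allocation is at least as good for every agent
and better for one. In the uniform case this says that $\sum_i x_i=|U|$.

\section{Mechanisms}

A \emph{mechanism} maps reported situations to allocations. It is deterministic
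unless we say otherwise. It \emph{guarantees $\alpha$} to agent $i$ if
$u_i(A_i)\geq\alpha$ in every situation, with $u_i$ the reported utility. A
proportional mechanism is one that guarantees $1/n$ to everybody.

\subsection{Behavioural Assumptions}

In each of the following, the agents who do not take part in a deviation keep
their reports fixed.

\begin{itemize}
\item Truthful: no agent can increase their utility by misreporting.
\item Pair truthful: the mechanism is truthful, and no two agents can choose
reports that strictly increase the utility of both.
\item Group truthful: no set of agents can choose reports so that none of them
loses and one of them gains.
\end{itemize}

Each condition implies the one above it. We say a mechanism is \emph{pair
truthful up to $\delta$} if no agent can gain more than $\delta$ alone, and no
two agents can each gain more than $\delta$ together.

\subsection{Regularity}

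Two piecewise uniform situations are \emph{rearrangements} of each other if, for
every set of agents $S$, the cake valued by exactly the agents of $S$ has the
same length in both. A mechanism for piecewise uniform preferences is:

\begin{itemize}
\item Symmetric, if agents with the same report get the same payoff. Every envy
free mechanism is symmetric.
\item Anonymous, if permuting the reports permutes the payoffs.
\item Position oblivious, if rearrangement does not change the payoffs.
\item Continuous, if the payoffs are continuous in the distance
$\sum_i|P_i\triangle Q_i|$ between situations.
\end{itemize}

\section{Length Game}

In Length Game each agent claims a portion, and contested cake goes to the
shortest claim. It is shown in \cite{Ianovski12} that, when agents claim only
cake they value, the equilibrium allocations are those described below, and that
the mechanism of \cite{Chen13} returns one of them. We shall only use the
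definition.

\begin{definition}
An allocation $B$ is \emph{stable} in $P$ if it partitions $U$, if
$B_i\subseteq P_i$ for all $i$, and if $|B_i|\leq|B_j|$ whenever
$|B_i\cap P_j|>0$.
\end{definition}

Stable allocations exist. Divide each of the finitely many regions cut out by
the $P_i$ among the agents who value it so as to minimise $\sum_i|B_i|^2$. If
stability failed, a small transfer would lower this sum.

\begin{mechanism}[Stable Division]\label{stable}
Return a stable allocation of the reported situation, chosen by any fixed rule.
\end{mechanism}

The next two claims are known \cite{BM04,Chen13,Ianovski12,Aziz14}. The proofs
are short, so we give them.

\begin{claim}\label{formula}
In every stable allocation $|B_i|$ equals
\begin{align}\label{maxmin}
t_i(P)=\max_{S\not\ni i}\ \min_{T\ni i,\ T\cap S=\emptyset}
\frac{|U_T\setminus U_S|}{\#T}.
\end{align}
\end{claim}
\begin{proof}
First let $S=\{j:|B_j|<|B_i|\}$. By stability the agents of $S$ hold all of
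$U_S$. So for any $T$ disjoint from $S$, the set $U_T\setminus U_S$ contains
$\#T$ disjoint portions of length at least $|B_i|$.

Now let $S\not\ni i$ be arbitrary, and take
$T=\{j\notin S:|B_j|\leq|B_i|\}$. By stability all of $U_T\setminus U_S$ is held
by agents of $T$, so its length is at most $\#T\cdot|B_i|$.
\end{proof}

We call $t(P)$ the \emph{Length Game payoffs}. By \eqref{maxmin}, Stable
Division is continuous, anonymous and position oblivious. It is Pareto efficient
and envy free by the definition of stability. Since $P_i$ is covered by at most
$n$ portions of length at most $t_i$, we also have $t_i\geq|P_i|/n$.

\begin{claim}\label{gsp}
Stable Division is group truthful.
\end{claim}
\begin{proof}
Suppose a coalition changes the outcome from $B$ to $B'$ so that no member loses
and one gains. Let $L=\{j:|B'_j|<|B_j|\}$. No agent of $L$ is in the coalition.
Every $k\notin L$ has $|B'_k\cap P_k|\geq|B_k|$, and for one of them the
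inequality is strict. So some $k\notin L$ now holds cake that they truly value
and that belonged to some $j\in L$.

Stability of $B$ gives $|B_j|\leq|B_k|$. Agent $j$ reported sincerely, so
stability of $B'$ gives $|B'_k|\leq|B'_j|$. Together these give
$|B'_k|\leq|B'_j|<|B_j|\leq|B_k|$, contrary to $k\notin L$.
\end{proof}

\chapter{Literature Review}\label{lit}

\section{Piecewise Constant Preferences}

The existence of a deterministic, truthful and fair mechanism for these
preferences was asked about in \cite{Chen13}. The first negative answers relied
on side conditions: Pareto efficiency \cite{Aziz14}, connected portions
\cite{Menon17}, and non-wastefulness or position obliviousness \cite{Bei17}. For
mechanisms that learn preferences through Robertson-Webb queries there is a
dictatorship theorem \cite{Branzei15}, but we allow agents to report their
preferences outright.

Bu, Song and Tao \cite{Bu23} removed the side conditions for two agents. No
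truthful mechanism is proportional, or guarantees both agents a share
sufficiently close to $1/2$. They also show that a truthful and Pareto efficient
mechanism cannot achieve any positive approximation of proportionality. Without
efficiency, their results leave open both smaller shares and larger numbers of
agents. Theorem \ref{main} covers both, at the price of asking that pairs be
deterred as well.

Our proof has two halves. The second is a quantitative form of the conflict
between truthfulness and efficiency found in \cite{Schummer97} and \cite{Bu23}.
The first shows that a fair mechanism must be able to produce a rich family of
allocations of some tiny part of the cake. The idea of finding a fully divisible
set of items inside the range of a mechanism appears, by way of VC dimension, in
the study of auctions \cite{PSS08}.

\section{Piecewise Uniform Preferences}

For two agents, Maya and Nisan \cite{Maya12} show that every truthful and
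efficient mechanism agrees, on suitably placed preferences, with a member of a
one parameter family. The only envy free member is the mechanism of
\cite{Chen13}. They also find the best worst case ratio of utilitarian
efficiency, $8-4\sqrt3$. Theorems \ref{rearr} and \ref{price} are counterparts
for $n$ agents.

For indivisible goods with binary values, Brandl, Suksompong and Teh
\cite{Brandl26} characterise the analogous rule for any number of agents. Their
axioms include neutrality and invariance under dropping claims to goods one does
not receive. Our Lemma \ref{shrink} derives such an invariance from group
truthfulness. Theorem \ref{rearr} assumes continuity but not neutrality.

The efficiency lost to fairness is studied in \cite{Caragiannis09} and
\cite{BFT11}. We borrow our worst case situations from the former, and the method
of our upper bound from the latter. What is added in Section \ref{eff} is that
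truthfulness alone, with no fairness requirement, forces almost the same loss.

\chapter{Piecewise Constant Preferences}\label{const}

Throughout this section the reports of agents $3,\dots,n$ are fixed, and all
reports are hungry and piecewise constant. An \emph{outcome} is a pair
$(A_1,A_2)$ that the mechanism gives to agents 1 and 2 for some choice of their
two reports.

The outcomes matter because the pair can obtain any of them at will. A mechanism
might hope to make this harmless by keeping all its outcomes wasteful. We first
show that a fair mechanism cannot do so everywhere.

\section{A Cake within the Cake}

We use Ramsey's theorem \cite{Ramsey30}: for all $r$ and $h$ there is an $N$
such that, however the $r$-element subsets of $\{1,\dots,N\}$ are coloured with
two colours, some $h$-element set has all of its $r$-element subsets of one
colour.

\begin{lemma}\label{chain}
Suppose a mechanism guarantees $\alpha>0$ to agents 1 and 2. Then for every
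$\ell\geq1$ there are disjoint intervals $I_1,\dots,I_\ell$ of positive length,
and outcomes $O_0,\dots,O_\ell$, such that $O_j$ gives all of $I_1,\dots,I_j$ to
agent 1 and all of $I_{j+1},\dots,I_\ell$ to agent 2.
\end{lemma}
\begin{proof}
Let $m=\lceil2\ell/\alpha\rceil$, and let $N$ be given by Ramsey's theorem for
$r=2\ell$ and $h=2m$. Start with any disjoint intervals $J_1,\dots,J_N$ of
positive length.

Let $S$ and $T$ be disjoint sets of indices. An outcome \emph{touches} $(S,T)$
if $|A_1\cap J_s|>0$ for all $s\in S$ and $|A_2\cap J_t|>0$ for all $t\in T$. It
\emph{realises} $(S,T)$ if $J_s\subseteq A_1$ and $J_t\subseteq A_2$ for all such
$s$ and $t$.

Go through the finitely many pairs $(S,T)$ once, in any order. If some outcome
touches the current pair, replace the intervals indexed by $S\cup T$ with
subintervals of positive length so that this outcome realises the pair. This can
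be done because portions are finite unions of intervals. Shrinking intervals
leaves a realised pair realised, and an untouched pair untouched. So for the
final intervals, which we keep from now on,
\begin{align}\label{touch}
\text{every pair touched by an outcome is realised by an outcome.}
\end{align}

Call a set of $2\ell$ indices \emph{good} if some outcome realises $(S,T)$,
where $S$ consists of its $\ell$ smallest elements and $T$ of its $\ell$
largest. There is a set $H$ of $2m$ indices whose $2\ell$-element subsets are
either all good or all not good. We claim that they are all good.

Let $H_1$ be the lower half of $H$ and $H_2$ the upper half. For $i=1,2$, let
agent $i$ report
\begin{align}
u_i(Z)=\frac{\alpha}{2}|Z|+\Bigl(1-\frac{\alpha}{2}\Bigr)\frac1m
\sum_{s\in H_i}\frac{|Z\cap J_s|}{|J_s|}.
\end{align}
The guarantee gives $u_i(A_i)\geq\alpha$, and the first term contributes at most
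$\alpha/2$. Hence $A_i$ meets at least $\alpha m/2\geq\ell$ of the intervals
indexed by $H_i$ in positive length. This outcome therefore touches a pair
$(S,T)$ with $S\subseteq H_1$, $T\subseteq H_2$ and $\#S=\#T=\ell$. By
\eqref{touch} the set $S\cup T$ is good, which proves the claim.

Since $2m\geq3\ell$, we can pick $h_1<\dots<h_{3\ell}$ in $H$. Put
$I_s=J_{h_{\ell+s}}$ for $1\leq s\leq\ell$. For $0\leq j\leq\ell$ the set
$\{h_{j+1},\dots,h_{j+2\ell}\}$ is good. Its lower half indexes, among others,
$I_1,\dots,I_j$, and its upper half $I_{j+1},\dots,I_\ell$. The outcome that
realises it is the required $O_j$.
\end{proof}

No assumption on behaviour has been used so far. Determinism has, and
essentially: a lottery can give an agent a chance at every part of an interval
without ever assuring them of any part.

\section{Non-Existence of Mechanisms}

If both agents care almost only for $I_1,\dots,I_\ell$, the outcomes $O_j$ let
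them divide what they care about with next to no waste. A mechanism that deters
the pair must do about as well for them. That much efficiency gives one of them
a profitable lie.

\begin{theorem}\label{main}
Let $n\geq2$ and $0<\alpha\leq1$. No deterministic mechanism for piecewise
constant preferences guarantees $\alpha$ to two different agents and is pair
truthful up to $\alpha^3/512$. This holds even if all agents are hungry and cake
may be left unallocated.
\end{theorem}
\begin{proof}
Suppose there is such a mechanism, the two agents being 1 and 2. Put
\[
\epsilon=\alpha/4,\qquad \eta=\epsilon^3/4,\qquad k=\lceil1/\eta\rceil,
\]
and apply Lemma \ref{chain} with $\ell=2k$. For a portion $Z$ define
\begin{align}
a(Z)=\frac1k\sum_{s=1}^{k}\frac{|Z\cap I_s|}{|I_s|},\qquad
b(Z)=\frac1k\sum_{s=k+1}^{2k}\frac{|Z\cap I_s|}{|I_s|},
\end{align}
and let $V_{p,q}(Z)=p\,a(Z)+q\,b(Z)+\eta|Z|$. After normalising, $V_{p,q}$ is a
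hungry piecewise constant utility function. We shall use three situations:
\begin{center}
\begin{tabular}{l|ll}
&Agent 1&Agent 2\\
\hline
First&$V_{1,\epsilon}$&$V_{1,2\epsilon}$\\
Second&$V_{2\epsilon,1}$&$V_{\epsilon,1}$\\
Third&$V_{1,\epsilon}$&$V_{\epsilon,1}$
\end{tabular}
\end{center}
Each of these functions values the whole cake between 1 and 2. We work with them
unnormalised. Each of the two agents then receives at least $4\epsilon$. Since
$\eta/2=\alpha^3/512$, no agent can gain more than $\eta$ alone, and the two
cannot both gain more than $\eta$ together.

Let $(A_1,A_2)$ be the outcome in the first situation, and write $a_i=a(A_i)$
and $b_i=b(A_i)$. Note that $a_1+a_2\leq1$ and $b_1+b_2\leq1$. The guarantee to
agent 2 gives $a_2+2\epsilon+\eta\geq4\epsilon$, so
\begin{align}\label{atwo}
a_2\geq3\epsilon/2.
\end{align}
Let $W=V_{1,\epsilon}(A_1)$. Then $W\leq a_1+\epsilon b_1+\eta$, and by
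\eqref{atwo} we have $W+\eta\leq1-\epsilon/2+2\eta<1$. Let $j$ be the least
integer with $j/k>W+\eta$. Then $j\leq k$, and
\begin{align}\label{jk}
j/k\leq a_1+\epsilon b_1+3\eta.
\end{align}

The outcome $O_j$ is worth at least $j/k$ to agent 1, a gain of more than
$\eta$. It is worth at least $1-j/k+2\epsilon$ to agent 2. As the pair can bring
about $O_j$, agent 2 cannot gain more than $\eta$ from it. Therefore
\begin{align}
1-j/k+2\epsilon\leq a_2+2\epsilon b_2+2\eta.
\end{align}
By \eqref{jk} the left side is at least $a_2+\epsilon+\epsilon b_2-3\eta$. It
follows that $\epsilon(1-b_2)\leq5\eta$, that is, $b_2\geq1-5\epsilon^2/4$. With
\eqref{atwo} this gives
\begin{align}
V_{\epsilon,1}(A_2)\geq\epsilon a_2+b_2\geq1+\epsilon^2/4.
\end{align}

In the third situation agent 2 can obtain $A_2$ by reporting $V_{1,2\epsilon}$.
So by reporting sincerely agent 2 must receive at least $1+\epsilon^2/4-\eta$.

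Now exchange the two agents and reverse the order of the intervals. This
preserves the conclusion of Lemma \ref{chain}, exchanges the first and second
situations, and fixes the third. The same argument therefore shows that agent 1
also receives at least $1+\epsilon^2/4-\eta$ in the third situation.

However, for any disjoint $Z_1$ and $Z_2$ we have
$V_{1,\epsilon}(Z_1)+V_{\epsilon,1}(Z_2)\leq2+\eta$. So
$\epsilon^2/2\leq3\eta=3\epsilon^3/4$, which is false because
$\epsilon\leq1/4$.
\end{proof}

\begin{corollary}
For every $n\geq2$ and every deterministic pair truthful mechanism for piecewise
constant preferences, all agents but at most one have situations in which their
utility is arbitrarily close to zero. In particular, no such mechanism is
proportional, or proportional up to any constant factor.
\end{corollary}

The exception is needed, since giving the whole cake to agent 1 is group
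truthful. So is determinism. The lottery of \cite{Chen13,Mossel10} gives each
agent expected utility $1/n$ whatever is reported. And so are densities with
more than one positive value, by Claim \ref{gsp}. We turn to that last case now.

\chapter{Piecewise Uniform Preferences}\label{unif}

It was conjectured in \cite{Ianovski12} that envy free and non-wasteful
mechanisms must agree with the equilibria of Length Game. Read situation by
situation, this is too much to ask.

\begin{example}
Take two agents, and run Stable Division separately on $[0,1/2]$ and on
$[1/2,1]$. This mechanism is continuous, envy free, Pareto efficient and
truthful. With only two agents, the last two properties make it group truthful.
If $P_1=[0,1/2]$ and $P_2=[0,1]$ it pays $(1/4,3/4)$, while Length Game pays
$(1/2,1/2)$.
\end{example}

Had agent 1 valued $[1/4,3/4]$ instead, the two would have agreed. We show that
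such a placement can always be found.

\section{Unavoidable Payoffs}

Write $x(P)$ for the payoffs of the mechanism under discussion.

\begin{lemma}\label{shrink}
Let a group truthful mechanism produce $A$ in situation $P$. If $Q$ is a
situation with $A_i\cap P_i\subseteq Q_i\subseteq P_i$ for all $i$, then
$x(Q)=x(P)$.
\end{lemma}
\begin{proof}
We use induction on the size of $C=\{i:Q_i\neq P_i\}$. The case $C=\emptyset$ is
trivial.

Take $i\in C$, and in $Q$ restore the report of $i$ to $P_i$. By the inductive
hypothesis $i$ then has payoff $x_i(P)$. By reporting $Q_i\subseteq P_i$ they
would get at least $x_i(Q)$, so truthfulness gives $x_i(Q)\leq x_i(P)$.

If the true situation is $Q$ and the agents of $C$ report as in $P$, every agent
$j$ obtains $|A_j\cap Q_j|=x_j(P)$. No member of $C$ loses by this. Applying
group truthfulness to $C\cup\{j\}$, we get $x_j(P)\leq x_j(Q)$ for every $j$. In
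particular $x_i(Q)=x_i(P)$ for $i\in C$.

If instead the true situation is $P$ and the agents of $C$ report as in $Q$,
every agent $j$ obtains at least $x_j(Q)$. Again no member of $C$ loses, so
$x_j(Q)\leq x_j(P)$ for every $j$.
\end{proof}

We also need the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM29}.
Suppose $C_1,\dots,C_r$ are closed subsets of a simplex with $r$ vertices, and
every point lies in some $C_\ell$ for which its $\ell$th barycentric coordinate
is positive. Then the $C_\ell$ have a common point.

\begin{theorem}\label{rearr}
Take any $n$, and any continuous, symmetric, Pareto efficient and group truthful
mechanism for piecewise uniform preferences. Every situation $P$ has a
rearrangement $Q$ with $x(Q)=t(Q)$.
\end{theorem}
\begin{proof}
Let $B$ be stable in $P$, and let $\tau_1<\dots<\tau_r$ be the distinct values
among the $t_i(P)$. Put $\tau_0=0$. The agents with $t_i(P)=\tau_\ell$ form
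\emph{layer} $\ell$. We first make the mechanism pay $t(P)$ in a situation with
nested preferences.

Put $w_0=\tau_1/2$ and $w_r=|U|$. The sequences $w_0\leq w_1\leq\dots\leq w_r$
form a simplex, with barycentric coordinates proportional to the gaps
$w_\ell-w_{\ell-1}$. To each sequence attach the situation $W$ in which every
agent of layer $\ell$ values $[0,w_\ell]$. By symmetry these agents have a common
payoff $y_\ell$, which is continuous in $w$. Put $y_0=0$ and
\begin{align}
d_\ell=(y_\ell-y_{\ell-1})-(\tau_\ell-\tau_{\ell-1}).
\end{align}
Let $m_\ell$ be the number of agents in layers $\ell,\dots,r$. Both $x(W)$ and
$t(P)$ sum to $|U|$, so
\begin{align}\label{zero}
\sum_{\ell=1}^r m_\ell d_\ell=0.
\end{align}
Hence at every point some $d_\ell$ is non-negative.

If $w_\ell=w_{\ell-1}$, then $d_\ell<0$. For $\ell\geq2$ this is because
symmetry gives $y_\ell=y_{\ell-1}$. For $\ell=1$ it is because
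$y_1\leq w_1<\tau_1$. The closed sets $C_\ell=\{d_\ell\geq0\}$ therefore have a
common point. By \eqref{zero}, every $d_\ell$ is zero there, and so
$x(W)=t(P)$.

Let $A$ be the allocation produced in this $W$, and put $A'_i=A_i\cap W_i$. The
$A'_i$ partition $[0,|U|]$, and $|A'_i|=|B_i|$. So we can cut the cake into
finitely many intervals and reorder them so that each $B_i$ is carried onto
$A'_i$. Let $Q_i$ be the image of $P_i$. Then $Q$ is a rearrangement of $P$.

By stability, $P_i$ contains $B_i$ and is covered by the $B_j$ with
$t_j(P)\leq t_i(P)$. For these $j$ we have $A'_j\subseteq W_j\subseteq W_i$.
Hence $A'_i\subseteq Q_i\subseteq W_i$, and Lemma \ref{shrink} gives
$x(Q)=x(W)=t(P)=t(Q)$.
\end{proof}

\begin{corollary}\label{unique}
Consider the mechanisms satisfying the hypotheses of Theorem \ref{rearr}.
\begin{enumerate}
\item Those that are position oblivious always give the Length Game payoffs.
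\item Score each result by any function of the situation and the payoffs that is
unchanged by rearrangement. None of these mechanisms has a better worst case
score than Stable Division.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part is immediate. For the second, every score that Stable Division
obtains is also obtained by the other mechanism, on a rearrangement.
\end{proof}

\section{A Mechanism that Avoids Them}

With two agents, a truthful and Pareto efficient mechanism is automatically group
truthful. With three there is a new possibility. A well provided agent may report
cake that they will not receive, and that report can mark out a region on which
two other agents are treated separately.

We need some notation. When agents $i$ and $j$ are alone, their Length Game
payoffs are
\begin{align}\label{two}
c_i=\min\bigl(|P_i|,\ \max(|P_i\setminus P_j|,\ |P_i\cup P_j|/2)\bigr),
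\end{align}
and likewise $c_j$. For $n\geq3$ and each pair $\{i,j\}$, put
\[
R=\bigcup_{k\neq i,j}P_k,\qquad \tau=\frac1{2n}\min_{k\neq i,j}|P_k|.
\]
Call the pair \emph{small} if $c_i,c_j<\tau$. In that case
$|P_i\cup P_j|<2\tau$, so both $P_i$ and $P_j$ are shorter than every other
report. Hence at most one pair is small.

Every other agent $k$ has $t_k\geq|P_k|/n\geq2\tau$. By stability it follows
that
\begin{align}\label{alone}
\text{if $t_i,t_j<2\tau$, then $i$ and $j$ hold exactly $P_i\cup P_j$, and
$(t_i,t_j)=(c_i,c_j)$.}
\end{align}
This applies in particular to a small pair.

\begin{mechanism}[Landmark]\label{landmark}
Run Stable Division. If a pair $\{i,j\}$ is small, divide $P_i\cup P_j$ between
them afresh, as follows. Run Stable Division for these two agents inside $R$,
and separately outside $R$. If one of them now holds more than $\tau$, pass cake
that both value to the other until the first holds exactly $\tau$.
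\end{mechanism}

The last step can be carried out, because $|P_i\setminus P_j|\leq c_i<\tau$. Let
$s_i$ be the length that $i$ holds before that step. The payoff of a member of a
small pair is then
\begin{align}\label{pay}
x_i=\max\bigl(|P_i\cup P_j|-\tau,\ \min(s_i,\tau)\bigr)\leq\tau.
\end{align}

\begin{theorem}\label{bossy}
For every $n\geq3$, Landmark is a truthful, envy free, Pareto efficient,
continuous, anonymous and position oblivious mechanism for piecewise uniform
preferences. There is a situation in which, under every rearrangement, it pays
some agent only half of their Length Game payoff.
\end{theorem}
\begin{proof}
Pareto efficiency is clear. Anonymity and position obliviousness follow from
\eqref{maxmin} and \eqref{pay}.

For envy freeness we need only look at a small pair. Its members value nothing
held by the others, and each of the others has more than the pair put together.
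The two separate divisions create no envy within the pair. If cake is then
passed, the receiver only improves, and the giver keeps $\tau$, which is more
than the receiver has.

For continuity, note that $x_i-t_i$ is continuous on the open set where
$\{i,j\}$ is small. We check that it tends to zero at the boundary of that set.
Say $c_i\geq c_j$. If $c_i=c_j$, then $2c_i-\tau\leq x_i\leq\tau$. If $c_i>c_j$,
then $c_i=|P_i\setminus P_j|\leq x_i\leq\tau$. In both cases
$|x_i-t_i|=|x_j-t_j|\leq\tau-c_i$, as required.

For truthfulness, fix the reports of all agents but $i$. Unless $i$ belongs to a
small pair, they receive their Stable Division portion. There is at most one $j$
with whom $i$ can form a small pair, since $P_j$ must be strictly the shortest
of the fixed reports. If there is none, Claim \ref{gsp} applies. Otherwise fix
this $j$, and with it $R$ and $\tau$. Call a report of $i$ small if it makes
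$\{i,j\}$ small.

Suppose the true $P_i$ is not small. A report that is not small does not help,
by Claim \ref{gsp}. A small report yields at most $\min(\tau,|P_i|)$, so it is
enough to show that $t_i$ is at least this. If it were less, some of $P_i$ would
be held by an agent with payoff at most $t_i<\tau$. That agent can only be $j$.
Then \eqref{alone} would make the pair small, which it is not.

Suppose the true $P_i$ is small. Say that a portion $Z$ is \emph{modest} in a
region $D$ if $|Z\cap P_j\cap D|=0$ or $|Z\cap D|\leq|(P_j\setminus Z)\cap D|$.
We claim that, whatever $i$ reports, the portion $Z$ they receive satisfies one
of the following:
\begin{enumerate}
\item $|Z\cap P_j|=0$;
\item $|Z|\leq\tau$, and $Z$ is modest in both $R$ and its complement;
\item $|P_j\setminus Z|\geq\tau$.
\end{enumerate}
For a small report, the third holds if cake is passed to $i$, and the second
holds otherwise. For any other report, suppose the first fails. Then at the
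reported situation $t_i\leq t_j\leq|P_j|<2\tau$, and \eqref{alone} applies. As
the pair is not small, $t_j\geq\tau$, and this gives the third.

All three conditions pass to subsets, so one of them holds for $Z\cap P_i$. By
\eqref{two}, applied in each region, the first two bound its length by
$\min(s_i,\tau)$. The third bounds it by $|P_i\cup P_j|-\tau$. By \eqref{pay},
sincerity is at least as good.

Finally, let $e=1/(8n)$. Take $P_1=[0,e]$, $P_2=[0,2e]$, and
$P_k=[0,e]\cup[1/2,1]$ for $k\geq3$. The pair $\{1,2\}$ is small, since
$\tau>2e$. Length Game pays these two agents $(e,e)$, and Landmark pays them
$(e/2,3e/2)$. Neither result changes under rearrangement.
\end{proof}

\chapter{Efficiency of Allocations}\label{eff}

Preferences remain piecewise uniform. The \emph{utilitarian efficiency} of an
allocation is $\mathcal{UE}(A)=\sum_iu_i(A_i)$. The \emph{price} of a mechanism
is the supremum, over situations, of the highest attainable $\mathcal{UE}$
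divided by the $\mathcal{UE}$ that the mechanism attains. For a randomised
mechanism we take expectations, both here and in the definition of truthfulness.

Corollary \ref{unique} compares Stable Division with fair and efficient
mechanisms. For this particular score we can compare it with unfair and wasteful
ones too. Put
\begin{align}
D_k=k^2-k+n,\qquad \rho_n=\max_{1\leq k\leq n}\frac{kn}{D_k}.
\end{align}
Since $D_k/k=k-1+n/k$, we have $\rho_n\leq n/(2\sqrt n-1)$ and
$\rho_n=\sqrt n/2+1/4+O(1/\sqrt n)$.

\section{An Upper Bound}

The following is the argument of \cite{BFT11} for the Nash bargaining solution,
with attention paid to rounding.

\begin{proposition}\label{upper}
For $n\geq3$ the price of Stable Division is at most $\rho_n$.
\end{proposition}
\begin{proof}
Let $B$ be stable, and put $g_i=1/u_i(B_i)\in[1,n]$. Number the agents so that
$g_1\leq\dots\leq g_n$. If $P_i$ meets $B_j$ then $t_j\leq t_i$. So for any
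allocation $A$,
\[
\sum_ig_iu_i(A_i)=\sum_i\frac{|A_i\cap P_i|}{t_i}\leq\sum_j\frac{|B_j|}{t_j}=n.
\]
Let $k\geq1$ be largest with $g_1+\dots+g_k\leq n$. If $k=n$ then every agent has
utility 1, and we are done. Otherwise write $g_1+\dots+g_k=n-\theta g_{k+1}$ with
$0\leq\theta<1$. As no utility exceeds 1, we get $\mathcal{UE}(A)\leq k+\theta$.

Put $\gamma=g_{k+1}/n\in(0,1]$. By the Cauchy-Schwarz inequality,
\[
n\cdot\mathcal{UE}(B)\geq h+n-k-1,\qquad\text{where }
h=\frac{k^2}{1-\theta\gamma}+\frac1\gamma.
\]
We use two estimates of $h$. Cauchy-Schwarz again gives
$h\geq(k+\sqrt\theta)^2$. And if $k^2\theta\leq1$, then
$h\geq k^2+k^2\theta\gamma+1/\gamma\geq k^2+k^2\theta+1$.

Suppose $k\geq2$. Then $h\geq k^2+1+2k\theta$. This follows from the second
estimate if $k^2\theta\leq1$. Otherwise it follows from the first, whose excess
over this value is $(1-\sqrt\theta)((2k-1)\sqrt\theta-1)\geq0$. Hence
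\[
n\cdot\mathcal{UE}(B)\geq(1-\theta)D_k+\theta D_{k+1}\geq n(k+\theta)/\rho_n.
\]

Suppose $k=1$. Then $h\geq(3+5\theta)/2$, by the second estimate if
$\theta\leq1/3$ and by the first otherwise. Since $n\geq3$,
\[
n\cdot\mathcal{UE}(B)\geq n-2+\frac{3+5\theta}2\geq(1+\theta)\frac{D_2}{2}
\geq n(1+\theta)/\rho_n.\qedhere
\]
\end{proof}

\section{Non-Existence of Better Mechanisms}

\begin{theorem}\label{price}
Let $n\geq3$, with piecewise uniform preferences. Cake may be left unallocated.
\begin{enumerate}
\item Every deterministic group truthful mechanism has price at least $\rho_n$.
Stable Division has price exactly $\rho_n$.
\item Every truthful mechanism, deterministic or randomised, has price more than
$\rho_n-1/\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k$ attain the maximum in $\rho_n$. As $n\geq3$, we have $k\geq2$. Comparing
$k$ with $k-1$ gives $k(k-1)\leq n$, and so $n\geq2k-1$.

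For the first part, let every agent value the whole cake, and consider the $k$
agents with the shortest portions. These portions have total length $Y\leq k/n$,
and each has length at most $1/(n-k+1)\leq1/k$. Extend them to a partition of the
cake into $k$ portions of length $1/k$, and let each of these agents value only
their own part of the partition. By Lemma \ref{shrink} the payoffs do not change.
The mechanism thus attains at most $kY+(1-Y)\leq D_k/n$, while $k$ is attainable.
Proposition \ref{upper} and Claim \ref{gsp} complete this part.

For the second part, let $\rho$ be the price, which we may assume is finite. Cut
the cake into $k$ equal intervals. Assign them to $k$ distinct agents chosen
uniformly at random, each of whom values only their interval. The remaining
agents value the whole cake. Let $Y$ be the expected total payoff of the $k$
chosen agents. Efficiency $k$ is attainable, so
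\begin{align}\label{first}
k/\rho\leq1+(k-1)Y.
\end{align}

Now pick one of the chosen agents at random and let them value the whole cake
too. Let $Y'$ be the expected total payoff of the other $k-1$ chosen agents.
Efficiency $k-1+1/k$ is attainable, so
\begin{align}\label{second}
(k-1+1/k)/\rho\leq1+(k-1)Y'.
\end{align}
Given the resulting situation, the agent we picked is equally likely to be any
of the $n-k+1$ agents who value everything. Their expected payoff is therefore
at most $(1-Y')/(n-k+1)$. By reporting their former interval they would get at
least $Y/k$ in expectation. Truthfulness gives $(n-k+1)Y+kY'\leq k$.

Add $n-k+1$ times \eqref{first} to $k$ times \eqref{second}. This yields
$(kn+1)/\rho\leq D_k+1$. Hence
\[
\rho\geq\frac{\rho_nD_k+1}{D_k+1}>\rho_n-\frac{\rho_n}{n}
\geq\rho_n-\frac1{\sqrt n}.\qedhere
\]
\end{proof}

\chapter{Conclusion}\label{con}

Resistance to collusion separates the two classes of preferences sharply. With
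piecewise uniform preferences it is compatible with envy freeness and
efficiency, and among continuous mechanisms these requirements force the Length
Game payoffs up to the placement of the preferences. With piecewise constant
preferences, deterring pairs already leaves a deterministic mechanism unable to
promise any fixed share to a second agent.

The main question we leave is whether Theorem \ref{main} survives when only
single agents must be deterred. Lemma \ref{chain} holds for every mechanism with
a fixed guarantee, and pairs enter the proof of the theorem at one step only,
where the mechanism is made to do about as well as its own outcome $O_j$. A
truthful mechanism with such a guarantee would therefore have to leave two
agents, in some situation, both worse off than a joint lie would make them.

Two smaller questions remain as well. We do not know whether continuity can be
dropped from Theorem \ref{rearr}. Nor have we determined the exact price of
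individual truthfulness inside the interval left by Theorem \ref{price}.

\end{document}
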